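# Layout in a Block Norm: Medians, Minimum Cuts and Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Gusfield and Tardos [8] used parametric minimum cuts to speed up the *rectilinear layout problem*, in which new points are placed among fixed points so as to minimize a weighted sum of distances. We ask which fixed points allow such a method in other norms. Fix a rational polyhedral norm, in any dimension, and a finite set of rational fixed points. We show that if three of the fixed points have no median, then the problem is hard in two senses: high-accuracy feasibility of bounded linear programs reduces to it in nearly linear time, and no finite set of candidate locations serves all instances. We further show that every case with at most four fixed points is either hard or solved by seven minimum cuts, and that every case in dimension at most three is either hard or has a finite set of candidate locations. As an application, the least number of fixed points in a hard case is always 3, 5, 6 or infinity, and we determine which norms have each value.

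## 1 Introduction and Background

We take for granted the basic theory of minimum cuts and of polyhedra, and begin with the terminology of the layout problem.

Let $X$ be $\mathbb R^d$ with a *block norm*, which here means a norm whose unit ball is a rational polytope. We write $|xy|$ for $\|x-y\|$. The norm is *rectilinear* if it is linearly isometric to $\ell_1^d$, that is, if its unit ball has only $2d$ vertices.

Let $A\subset X$ be a nonempty finite set of *fixed points*. An *instance* $J$ over $A$ consists of finitely many *free points* and a nonnegative rational weight on each pair of points. A *layout* $Z$ places the free points in $X$. Its cost $J(Z)$ is the weighted sum of the distances. We write $\mathrm{opt}(J)$ for the least cost and $\mathrm{Opt}(J)$ for the polyhedron of optimal layouts. A set is *dominating* for $A$ if every instance over $A$ has an optimal layout inside that set.

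The *interval* $I(x,y)$ is the set of $w$ with $|xw|+|wy|=|xy|$. A *median* of three points is a point in all three of their intervals. A set $Y$ is *modular* if any three of its points have a median in $Y$. It is a *retract* if some nonexpansive map from $X$ onto $Y$ is the identity on $Y$.

For a rectilinear norm, the coordinate grid through $A$ is dominating, and an optimal layout is found by minimum cuts [17]. These cuts form a monotone parametric family [7], which is what Gusfield and Tardos exploit. With polynomially bounded integer weights, a minimum cut now takes almost-linear time [3]. For other block norms the problem is still a linear program. Our question is when it is any easier than a general one.

We regard $X$ and $A$ as constants. Section 2 defines what it means for $A$ to be *hard*. For rational $A$, hardness implies a nearly linear time reduction from linear programming, and it rules out a finite dominating set (Theorem 2.1). Our results for rational $A$ are as follows.

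- $A$ is hard unless it lies in a modular retract. In particular, it is hard if three of its points have no median (Theorem 2.4).
- If $|A|\le4$, then either $A$ is hard or every instance is solved by seven minimum cuts (Theorem 3.1).
- If $X$ has no norm-one projection onto a copy of $\ell_1^3$, then either $A$ is hard or it has a finite dominating set, and we characterize the two cases (Theorem 3.2). The same dichotomy therefore holds for every block norm with $d\le3$.
- The least size of a hard set is 3, 5, 6 or infinity, depending on the norm (Theorem 4.1).

We do not classify all sets of five or more points in the remaining spaces of dimension at least four, and we do not treat nonpolyhedral norms. The constants in the reductions depend on $X$ and $A$ and are not estimated.

### 1.1 Special cases known earlier

When the free points must lie in a finite metric space, Karzanov [14] showed that the problem is NP-hard unless that space is modular. Hirai [10] completed the classification for graphs. Theorem 2.4 is a counterpart of Karzanov's theorem for convex problems, with linear programming in the role of NP.

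The closest hardness results are those of Průša and Werner [18, 19] for the relaxations of the Potts and multiway cut problems. With three terminals, the relaxation of [2] is the layout problem for one particular triangle in the hexagonal norm. Itai [12] and Ding, Kyng and Zhang [4] proved similar results for directed two-commodity flow. All these proofs design gadgets for a known geometry. Here the norm is arbitrary, and the main task is to show that a gadget exists.

The case of $\ell_\infty$ is governed by the *tight span* of $A$ [5]. This is the set of minimal points of the polyhedron
$$\{v\in\mathbb R^A: v_a+v_b\ge|ab| \text{ for all } a,b\in A\},$$
with the maximum metric. It is the union of the bounded faces, and its dimension is at most $|A|/2$. Each $a\in A$ is identified with its vector of distances to $A$, and the distance from $v$ to $a$ is then $v_a$. We use the following form of a theorem of Karzanov [13].

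**Theorem 1.1** *Suppose that $A$ has rational distances and that its tight span has dimension at most two. Then the tight span has a finite subset in which every instance has a layout whose cost is least among all layouts in all metric spaces containing $A$.*

A metric space is *hyperconvex* if balls with centers $a_i$ and radii $r_i$ have a common point whenever $r_i+r_j\ge|a_ia_j|$ for all $i,j$. Nonexpansive maps into such a space extend to any larger domain [1]. Finite trees, with their edges as segments, are hyperconvex, and so is $\ell_\infty^d$.

A *Hanner space* is one built from the line by $\ell_1$-sums and $\ell_\infty$-sums. Hansen and Lima [9] proved the following.

**Theorem 1.2** *A finite-dimensional real normed space is isometric to a Hanner space if and only if any three pairwise intersecting closed balls in it have a common point.*

## 2 Hard sets and probes

In this section the fixed points may be irrational. All polyhedra still have rational constraint matrices, so their faces are exposed by rational vectors.

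A layout $Z'$ *shortens* $Z$ if no distance is larger in $Z'$ than in $Z$. A layout is *taut* if all layouts that shorten it have the same distances. By compactness, every layout is shortened by a taut one.

An instance $H$ *stresses* a pair if it gives the pair positive weight. A *form* of $H$ is a constant plus a rational linear combination of stressed lengths. We use three facts.

**(F1)** Forms are affine and bounded on $\mathrm{Opt}(H)$, because the stressed lengths are convex and nonnegative and their weighted sum is constant there. Shortening an optimal layout keeps it optimal and changes no form.

**(F2)** Let $F$ be a form of $H$ plus the cost of another instance, possibly with more free points. For large $W$, the function $WH+F$ is, up to a constant, the cost of an instance that stresses every pair stressed by either instance. Its optimal layouts are the minimizers of $F$ among the layouts optimal for $H$. Indeed $F$ is Lipschitz, while $H(Z)-\mathrm{opt}(H)$ is at least a positive constant times the distance from $Z$ to $\mathrm{Opt}(H)$, by Hoffman's bound [11]. For fixed $H$, it suffices to take $W$ proportional to the total absolute weight of the terms of $F$ that involve points of $H$. We call this step *refining $H$ by $F$*.

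**(F3)** If $Z$ is taut, then it is optimal for an instance $H$ that stresses all pairs, and $H$ can be chosen so that some relative interior point of $\mathrm{Opt}(H)$ has the same distances as $Z$.

To prove (F3), consider the polyhedron of all vectors that bound the distances of some layout from above. Take the face whose relative interior contains the distance vector of $Z$. By tautness this face contains no ray, so a positive weight vector $H$ exposes it. The distances map $\mathrm{Opt}(H)$ affinely onto the face, and hence map relative interior onto relative interior.

An *addition system* $\Sigma$ has variables $\xi_1,\ldots,\xi_n\in[0,1]$ and equations of the form $\xi_i+\xi_j=\xi_l$. Its size $|\Sigma|$ counts variables and equations. Let $\mathrm{val}(\Sigma)$ be the largest value of $\xi_1$ in a solution. Let $\mathrm{val}_W(\Sigma)$ be the maximum over $[0,1]^n$ of $\xi_1$ minus $W$ times the largest error in an equation.

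We call $A$ *hard* if there are a taut layout $S$ over $A$, a constant $C$, and an algorithm with the following behavior. Given $\Sigma$ and a positive integer $W$, it uses $O(|\Sigma|)$ arithmetic operations to produce

- an instance $J$ with $O(|\Sigma|)$ points and stressed pairs, and with integer weights of total $O(W|\Sigma|)$, and
- a layout $Z$, specified by assigning every free point to a point of $S$,

such that the *gap* $J(Z)-\mathrm{opt}(J)$ satisfies
$$\mathrm{val}(\Sigma)\le J(Z)-\mathrm{opt}(J)\le C\,\mathrm{val}_W(\Sigma).$$

**Theorem 2.1** *Let $A$ be rational and hard.*

*(a) Let $Mx=b$ be an integer system with $s$ rows, columns and nonzeros in all, and with entries at most $U\ge1$ in absolute value. Let $0<\varepsilon\le1/2$ and $\Lambda=sU/\varepsilon$. In time $s\log^{O(1)}\Lambda$ one can compute a number $\Theta$ and an instance $J$ over $A$, of size $O(s\log\Lambda)$ and with integer weights at most $\Lambda^{O(1)}$, with these properties. If the system has a solution in the unit cube, then $\mathrm{opt}(J)\le\Theta-1$. If $\|Mx-b\|_\infty>\varepsilon$ throughout the cube, then $\mathrm{opt}(J)=\Theta$.*

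*(b) $A$ has no finite dominating set.*

**Proof** We may take $S$ rational. To see this, let $S$ vary in the polytope given by (F3). The gap is a nonnegative affine function there, and it depends only on distances. So moving $S$ to a fixed rational relative interior point changes the gap by at most a constant factor. Multiplying $J$ by a constant restores the lower bound.

(a) We use the standard binary expansion, as in [12, 4]. Write $\tau$ for $\xi_1$, replace $b$ by $b\tau$, and include an equation $x_j+\bar x_j=\tau$ for each $j$. Let $h=\lceil\log_2(sU)\rceil$. Give $\tau$ and each $x_j$ a chain of $h$ successive halves. In each row, move the negative terms to the other side and divide by $2^h$. Each side is then a sum of chain variables. Add these one at a time and equate the two totals, using a variable that an equation $\zeta+\zeta=\zeta$ forces to be zero. The resulting system has size $O(sh)$.

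A solution of $Mx=b$ in the cube gives $\mathrm{val}(\Sigma)=1$. Conversely, suppose $\mathrm{val}_W(\Sigma)>0$. Divide a maximizer by its value of $\tau$. This gives a nonnegative point with $\tau=1$ and all errors below $1/W$. Each chain variable is within $1/W$ of its intended value, and $x_j\le1+1/W$. After truncating $x$ at 1, we have $\|Mx-b\|_\infty=O(2^hsh/W)$. This is at most $\varepsilon$ for a suitable $W=\Lambda^{O(1)}$. Take $\Theta=J(Z)$.

(b) The system $\xi_i+\xi_i=\xi_{i+1}$, $1\le i\le h$, has $\mathrm{val}=\mathrm{val}_1=2^{-h}$. So there are arbitrarily small positive rational gaps. With a finite dominating set, all gaps would lie in a finitely generated subgroup of $\mathbb R$. The rational elements of such a group have bounded denominators. $\square$

A *probe of rank $k$* over $A$ consists of an instance $H$, a marked free point $x$, and forms $\pi=(\pi_1,\ldots,\pi_k)$. We require that on $Q=\mathrm{Opt}(H)$ the value of $\pi$ depend only on the position of $x$, and that $\pi(Q)$ have nonempty interior in $\mathbb R^k$. Let $R$ be the set of positions of $x$ in $Q$. Then $\pi$ is an affine map on $R$, so $k\le d$.

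**Lemma 2.2** *Consider a probe of rank $k$ over $A$ and a nonrectilinear block norm $\nu$ on $\mathbb R^k$. Suppose that $\pi:R\to(\mathbb R^k,\nu)$ is nonexpansive, and that every finite subset of $\pi(R)$ has an isometric lift to $R$. Then $A$ is hard.*

**Proof** We first work in $\mathbb R^k$. For each vertex $u$ of the unit ball, there is a rational linear function $p_u$ such that the *penalty* $\nu(w-w')-p_u(w-w')$ is nonnegative, and vanishes exactly when $w-w'\in\mathbb R_+u$. Two such conditions with a common auxiliary point say that $w-w'\in\mathbb Ru$. A chain of these says that $w-w'$ lies in the span of a given set of vertices.

The ball has more than $k$ pairwise nonparallel vertices. Among them take a minimal dependent set $u_1,\ldots,u_r$, so that $r\ge3$. Write $u_1+c_2u_2+\cdots+c_ru_r=0$, and put $u=u_1$ and $u'=c_2u_2$. The spans of $u_1,u_2$ and of $u_3,\ldots,u_r$ meet in $\mathbb R(u+u')$. So we can require a difference to be parallel to any of $u$, $u'$ and $u+u'$.

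Take a point $o$, and for each variable take a point $w_i$ with $w_i-o\in\mathbb R_+u$. Put $\xi_i=p_u(w_i-o)$. For each equation $\xi_i+\xi_j=\xi_l$, take points $e,f$ with
$$e-o\parallel u',\qquad w_j-e\parallel u+u',\qquad f-e\parallel u,\qquad f-w_i\parallel u',\qquad w_l-f\parallel u+u'.$$
The first four conditions give $e=o-\xi_ju'$ and $f=e+\xi_iu$. The last is then the equation. Let $\Psi$ be the sum of all penalties. Hoffman's bound, applied to each gadget separately, shows that the positive parts $\xi_i^+$ always satisfy the equations with error $O(\Psi)$.

Consider the minimum of $F=W'\Psi-\xi_1$ when all points lie in the bounded set $\pi(R)$. Here $W'$ is a sufficiently large constant multiple of $W$. Scaling $\xi^+$ into the unit cube shows that $-\min F=O(\mathrm{val}_W(\Sigma))$. Any solution of $\Sigma$ gives a configuration of bounded diameter with $\Psi=0$. Scaling and translating it into $\pi(R)$ shows that $-\min F=\Omega(\mathrm{val}(\Sigma))$.

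Now take one copy of $H$ for each point. In $F$, replace each $\nu$-distance by the distance between the marked points, and replace the coordinates in the linear terms by the forms $\pi$. By the hypotheses, the minimum over optimal layouts of the copies is still $\min F$. Refine by this function, choosing the multiplier in (F2) separately for each copy. The total weight is $O(W|\Sigma|)$.

Let $S$ be a taut layout in $Q$, and let $Z$ put every copy on $S$. Then $F=0$ at $Z$, so the gap is $-\min F$. Multiplying by a constant clears denominators and gives the required lower bound. $\square$

The next lemma lets us add fixed points. It plays the role of adding constants to a core in the theory of constraint satisfaction [20].

**Lemma 2.3** *If $A$ is not hard, then every layout over $A$ can be shortened to one whose points, together with $A$, form a set that is not hard.*

**Proof** We may assume that the layout is taut. Let $V$ be its list of points, including $A$, and let $P_0$ be the polytope of layouts that shorten it. For an instance $J$ whose points include $V$, let $f_J(b)$ be the least cost when $V$ is held at the layout $b$. These functions are convex and piecewise linear, and they are closed under nonnegative rational combinations.

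Choose $G$ so that the set $P$ of minimizers of $f_G$ on $P_0$ has least dimension. As in (F2), successive minimizations can be combined into one, so further minimizations cannot lower the dimension.

Given $J_1,\ldots,J_r$, let $P'$ be the set of minimizers of $\sum f_{J_i}$ on $P$. Each $f_{J_i}$ is affine on $P'$, and so is constant there, since otherwise minimizing it would lower the dimension. As $P'$ contains a relatively open subset of $P$, convexity shows that $P'$ minimizes each $f_{J_i}$ on $P$. By compactness, there is a $b\in P$ with
$$f_J(b)\le f_J(b')\qquad\text{for all $J$ and all $b'\in P$.}\tag{1}$$

Suppose that the set $B$ of points of $b$ is hard, with taut layout $S$. We show that $A$ is hard. Put $S$ beside a layout attaining $f_G(b)$, and shorten the result to a layout $\bar S$ that is taut over $B$. The distances within $S$ do not change.

Any layout over $A$ that shortens $\bar S$ restricts on $V$ to a point of $P$. By (F3), $\bar S$ is optimal over $B$ for an instance that stresses all pairs. Applying (1) to that instance shows that $\bar S$ is also taut over $A$. Now (F3) gives an instance $H$ over $A$ that stresses all pairs, and a relative interior point $S^\circ$ of $Q=\mathrm{Opt}(H)$ with the same distances as $\bar S$.

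Let $J,Z$ be an output of the algorithm for $B$, with gap $\gamma$. Let $J^*$ be obtained from $J$ by merging each free point with the point of $S$ to which it is assigned. Then $J^*$ is a form of $H$. Refine $H$ by $J-J^*$, where the former fixed points of $J$ are now the points $V$ of $H$. Propose the layout $\bar S$, with the free points of $J$ assigned as before. The new gap is $-\min_Q g$, where
$$g(q)=f_J(q|_V)-J^*(q).$$

On $Q$ the function $g$ is convex and nonpositive. We have $g(\bar S)=-\gamma$, and $g(S^\circ)\ge-\gamma$ by (1). Since $Q$ is bounded, there is a constant $\lambda>0$ such that every $q\in Q$ satisfies $S^\circ=\lambda q+(1-\lambda)q'$ for some $q'\in Q$. Hence $g(q)\ge-\gamma/\lambda$. So the new gap lies between $\gamma$ and $\gamma/\lambda$. The size and total weight grow by constant factors, and $A$ is hard. $\square$

### 2.1 Main Result: Fixed points without a median

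**Theorem 2.4** *In a block norm, every finite set that is not hard lies in a modular retract. In particular, $A$ is hard if three of its points have no median.*

The proof is a dimension argument, loosely modeled on Federer's [6]. A missing median forces arbitrarily small triangles without a median. We take a probe of largest rank whose marked point is a corner of such a triangle. Maximality then puts a whole small triangle inside the probe, where Lemma 2.2 applies.

Call a probe *bent* if it has points $y,z$, with $xy$, $xz$ and $yz$ stressed, such that

1. $I(x,y)\cap I(x,z)=\{x\}$ in every layout in $Q$, and
2. the form $e=|xy|+|xz|-|yz|$ is positive somewhere on $Q$.

Call it *evenly bent* if, in addition, $e>0$ wherever $\pi$ lies in the interior of $\pi(Q)$. A refinement of an evenly bent probe is evenly bent as long as the image of $\pi$ still has nonempty interior.

**Lemma 2.5** *If there is a bent probe over $A$, then $A$ is hard.*

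**Proof** Suppose not. Let $k$ be the largest rank of a bent probe over any set that is not hard.

Some such probe is evenly bent. Indeed, the maximum of $e$ over a fiber of $\pi$ is a concave piecewise linear function on $\pi(Q)$, and it is positive in the interior. Take a full-dimensional region where it is affine, with gradient $p$, and refine by $p\cdot\pi-e$.

Among the evenly bent probes of rank $k$ over sets that are not hard, choose one with $\dim R$ least. Rename its fixed set $A$. Let $L$ be the linear space parallel to $R$, let $\pi_0$ be the linear part of $\pi$, and define the block norm
$$\nu(\xi)=\min\{\|l\|: l\in L,\ \pi_0l=\xi\}.$$
Clearly $\pi$ is nonexpansive for $\nu$.

*Step 1. If $B\supseteq A$ is not hard and $b,b'\in B\cap R$, then $|bb'|=\nu(\pi b-\pi b')$.*

Let $\psi(\xi)=\min\{|wb'|:w\in R,\ \pi w=\xi\}$. This is convex and piecewise linear on $\pi(R)$. Take a full-dimensional region where $\psi(\xi)=p\cdot\xi+c$. Refining by $|xb'|-p\cdot\pi$ gives an evenly bent probe of rank $k$ over $B$. By our choice, its set of positions has the same dimension as $R$.

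So the convex function $|wb'|-p\cdot\pi w$ equals $c$ on a relatively open part of the affine hull of $R$. It is therefore at least $c$ on the whole hull. This says that $\nu(\xi-\pi b')\ge p\cdot\xi+c$. Such regions cover $\pi(R)$, and so
$$\psi(\xi)\le\nu(\xi-\pi b').\tag{2}$$

Next consider the full-dimensional polyhedron
$$D=\{(\pi w,t,t'):w\in R,\ t\ge|wb|,\ t'\ge|wb'|\}.$$
Suppose that one of its facets has an inequality $p\cdot\xi+\alpha t+\alpha't'\ge c$ with $\alpha,\alpha'>0$. Refine by $p\cdot\pi+\alpha|xb|+\alpha'|xb'|$. The forms $(\pi,|xb|)$ then have a full-dimensional image, and we obtain a bent probe of rank $k+1$ over $B$. This is impossible.

Hence no facet involves both $t$ and $t'$, and each fiber of $D$ is a product of two half-lines. The fiber over $\pi b$ has a point with $t=0$ and a point with $t'=\psi(\pi b)$, so it has a point with both. Thus $|bb'|\le\psi(\pi b)$, and (2) completes the step.

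*Step 2. Small triangles.*

For a vector $u\ne0$, let $C(u)$ be the smallest cone over a proper face of the unit ball that contains $u$. The set $I(0,u)$ lies in $C(u)$ and contains all sufficiently short vectors of $C(u)$.

Fix a relative interior point $q_0$ of $Q$, with positions $x_0,y_0,z_0$. Then $e(q_0)>0$. Normalize $\pi x_0=0$, and put $C_1=C(y_0-x_0)$ and $C_2=C(z_0-x_0)$. Since $|xy|$ and $|xz|$ are affine on $Q$, we have $y-x\in C_1$ and $z-x\in C_2$ throughout $Q$. Conditions 1 and 2 give $C_1\cap C_2=\{0\}$ and
$$\rho:=\min\{\|u-v\|:u\in C_1,\ v\in C_2,\ \|u\|+\|v\|=1\}<1.$$
Let $\mathcal C$ be the nonzero polyhedral cone of pairs $(u,v)\in C_1\times C_2$ with $\|u-v\|=\rho(\|u\|+\|v\|)$.

Add free points $y',z'$, and refine by
$$|xy'|+|y'y|-|xy|+|xz'|+|z'z|-|xz|.$$
This forces $y'\in I(x,y)$ and $z'\in I(x,z)$. Put $t=|xy'|+|xz'|$, and refine again by $|y'z'|-\rho t$, whose minimum is zero. Call the result $T$.

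Every layout in $\mathrm{Opt}(T)$ has $(y'-x,z'-x)\in\mathcal C$. Conversely, $\mathrm{Opt}(T)$ contains all of $Q$ with $y'=z'=x$. It also contains $(q_0,x_0+\varepsilon u,x_0+\varepsilon v)$ for each $(u,v)\in\mathcal C$ and small $\varepsilon>0$. Throughout $\mathrm{Opt}(T)$ we have
$$I(y',x)\cap I(y',z')=\{y'\},\qquad\text{and}\qquad y'\notin I(x,z')\ \text{ if } t>0.\tag{3}$$

For the first claim, let $w$ be in the intersection, at distance $\lambda$ from $y'$. Then $w-x\in C_1$, so $\rho t-\lambda\ge\rho(t-\lambda)$, and $\lambda=0$. For the second, $y'\in I(x,z')$ gives $y'-x\in C_1\cap C_2$, so $y'=x$ and $t=\rho t$. The same claims hold with $y'$ and $z'$ exchanged.

*Step 3. Some nonzero pair in $\mathcal C$ lies in $L\times L$.*

Let $\Pi$ consist of $0$ and the vectors $\pm\eta e_1,\ldots,\pm\eta e_k$. Here the $e_i$ are the coordinate vectors, and the rational $\eta>0$ is so small that $p\cdot\pi$ is nonexpansive for each $p\in\Pi$. Define
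$$h_p(w)=\min_{w'\in R}\big(|ww'|+p\cdot\pi w'\big),\qquad \beta_p(u)=\min_{l\in L}\big(\|u-l\|+p\cdot\pi_0l\big).$$
Let $h$ and $\beta$ be the sums of these over $\Pi$. They have the following properties.

- On $R$ we have $h_p=p\cdot\pi$, and so $h=0$.
- We have $h_p(x_0+u)\ge\beta_p(u)$. Also $h_p(x_0+\varepsilon u)=\varepsilon\beta_p(u)$ for small $\varepsilon>0$, because $x_0$ is in the relative interior of $R$.
- The function $\beta$ is invariant under translation by $L$. It is at least the distance to $L$, because $\beta_p+\beta_{-p}\ge0$.

Let $\kappa$ be the minimum of $\beta(u)+\beta(v)$ over the pairs in $\mathcal C$ with $\|u\|+\|v\|=1$, and fix a minimizing pair $(u,v)$. It suffices to show that $\kappa=0$. Suppose otherwise, and assume by symmetry that $\beta(u)>0$.

On $\mathrm{Opt}(T)$, the function $h(y')+h(z')-\kappa t$ is nonnegative. It vanishes when $y'=z'=x$, and at $(q_0,x_0+\varepsilon u,x_0+\varepsilon v)$ for small $\varepsilon$. Refine $T$ by this function, using a fresh copy of $H$ for the point $w'$ in each term. On the new optimal set, each $h_p(y')$ equals a form.

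The forms $h_{\eta e_1}(y'),\ldots,h_{\eta e_k}(y'),h(y')$ depend only on the position of $y'$. They take the value $(\eta\xi,0)$ for every $\xi\in\pi(R)$, and they also take a value whose last coordinate is positive. So they define a probe of rank $k+1$ with marked point $y'$. By (3) it is bent, a contradiction.

*Step 4. Lemma 2.2 applies.*

Given a finite subset of $\pi(R)$, take an optimal copy of $H$ for each of its elements, and shorten the combined layout by Lemma 2.3. The values of $\pi$ do not change, by (F1). By Step 1, the marked points now form an isometric lift.

By Step 3, there is a layout in $\mathrm{Opt}(T)$ with $t>0$ arbitrarily small, $x=x_0$, and $y',z'\in R$. Suppose that $\pi x,\pi y',\pi z'$ have a median for $\nu$. For small $t$, that median is $\pi w$ for some $w\in R$. Add optimal copies of $H$ with marked points at $y'$, $z'$ and $w$, and shorten the whole layout by Lemma 2.3.

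By (F1), $T$ and the copies remain optimal, and $t$ and the values of $\pi$ are unchanged. By Step 1, $w$ is now a median of $x,y',z'$ in $X$. This contradicts (3). So some triple has no median for $\nu$, and $\nu$ is not rectilinear. Lemma 2.2 shows that $A$ is hard, a contradiction. $\square$

**Proof of Theorem 2.4** Suppose that $a,b,c\in A$ have no median. Take free points $x,y,z$, and let the cost be the total length of the paths $axyb$, $axzc$ and $byzc$. In the optimal layouts, all three are shortest paths. Refine by the perimeter of $xyz$.

Condition 1 holds, since moving $x$ to another point of $I(x,y)\cap I(x,z)$ would keep the three paths shortest and lower the perimeter. Condition 2 holds, since $x\in I(y,z)$ would make $x$ a median of $a,b,c$. So we have a bent probe of rank zero, and $A$ is hard.

Now suppose that $A_0=A$ is not hard, and let $p_1,p_2,\ldots$ be dense in $X$. Given a set $A_i$ that is not hard, form a layout over it from $p_1,\ldots,p_i$ and one median of each triple in $A_i$. Shorten this layout by Lemma 2.3 to obtain $A_{i+1}\supseteq A_i$. The medians remain medians. Hence, by compactness, the closure $Y$ of $\bigcup A_i$ is modular.

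The $i$th shortening is a nonexpansive map from $A_i\cup\{p_1,\ldots,p_i\}$ to $Y$ that fixes $A_i$. A subsequence of these maps converges at every $p_j$. Its limit extends by continuity to a retraction of $X$ onto $Y$. $\square$

## 3 Fixed points that lie in a modular retract

The converse of Theorem 2.4 fails in general, as Section 4 will show. It holds for up to four rational fixed points.

**Theorem 3.1** *If $|A|\le4$ and $A$ lies in a modular retract $Y$, then $A$ has a dominating set of at most twelve points, and every instance is solved by seven minimum cuts. Hence a rational set of at most four points is either hard or solved in this way, and not both. For three points, the second case holds exactly when they have a median.*

**Proof** Write $A=\{a_1,\ldots,a_4\}$, repeating points if necessary. Let $\mu_{ij}=|a_ia_j|$ and $\sigma=\min_x\sum_i|xa_i|$. Put
$$K=\Big\{v\in\mathbb R^4:\ \sum v_i=\sigma,\ \ v_i+v_j\ge\mu_{ij}\text{ for }i\ne j\Big\}.$$
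In the coordinates $(v_1+v_j)/2$, $j=2,3,4$, the set $K$ is a nonempty box, possibly flat, and the maximum metric on it is the $\ell_1$ metric.

Let $c^i$ be the corner where the three inequalities involving $i$ are tight, and let $t_i=(\sum_j\mu_{ij}-\sigma)/2$. The distance from $v\in K$ to $c^i$ is $v_i-t_i$. We will see that $t_i\ge0$. Let $M$ be the box with a leg of length $t_i$ attached at each $c^i$. Its *nodes* are the eight corners and the four ends of the legs, and the end of leg $i$ represents $a_i$.

*The nodes of $M$ map nonexpansively into $X$.* Since $Y$ is a retract, some $o\in Y$ attains $\sigma$. Move $o$ to a median in $Y$ of $o,a_1,a_j$. Its distances to $a_1$ and $a_j$ fall by the length of the move. By minimality, the other two distances rise by exactly that amount.

Doing this for $j=2,3,4$ gives a point $a_1'\in Y$ with distance vector $c^1$. In particular $t_1\ge0$. Replacing $a_1$ by $a_1'$ lowers $\sigma$ and each $\mu_{1j}$ by $t_1$, and leaves $t_2,t_3,t_4$ unchanged. Treat the other three points in turn.

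We obtain points $a_i'\in Y$ with $|a_ia_i'|=t_i$ and $|a_i'a_j'|=\mu_{ij}-t_i-t_j$, which is the distance from $c^i$ to $c^j$. Each remaining corner is adjacent to three of the $c^i$ and is their median. Map it to a median of the corresponding points $a_i'$. Every edge and leg keeps its length, so the map is nonexpansive.

*Every layout maps nonexpansively into $M$.* We first show that for every $r\in\mathbb R^4$,
$$r_i\ge t_i,\quad r_i+r_j\ge\mu_{ij},\quad \sum r_i\ge\sigma\qquad\text{imply}\qquad r\ge v\text{ for some }v\in K.\tag{4}$$
Take a minimal $v\le r$ satisfying these inequalities, and suppose $\sum v_i>\sigma$. If some $v_i=t_i$, then $v\ge c^i$, contrary to minimality. Otherwise the tight pairs cover all four indices, so they contain a perfect matching or a star with three edges. Either one gives $\sum v_i\le\sigma$. This proves (4).

At a point attaining $\sigma$, the four distance functions have subgradients that sum to zero. These give nonexpansive affine functions $u_i(x)\le|xa_i|$ with $\sum u_i=\sigma$. Put $r_i(x)=\max(|xa_i|,t_i)$. For each point $x$ of the layout, fixed or free, use (4) to choose $v^*(x)\in K$ with $v^*(x)\le r(x)$.

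Consider the maps $v$ from these points to $\mathbb R^4$ that have nonexpansive coordinates and satisfy $v\le r$ and $\sum v_i=\sigma$. The map $u$ is one of them. Choose one that minimizes $\sum_x\|v(x)-v^*(x)\|_2^2$.

Suppose that $v_1+v_2<\mu_{12}$ somewhere. For every $x$, take the Euclidean projection of $v(x)$ onto the set defined by $v\le r(x)$, $\sum v_i=\sigma$ and $v_1+v_2\ge\mu_{12}$. The projection has coordinates
$$v_1'=\min\Big(r_1,\ \max\big(v_1,\ \tfrac{\mu_{12}+v_1-v_2}{2},\ \mu_{12}-r_2\big)\Big),\qquad v_3'=\min\Big(v_3,\ \tfrac{\sigma-\mu_{12}+v_3-v_4}{2}\Big),$$
and symmetrically $v_2',v_4'$. These functions are nonexpansive, and $v'$ is strictly closer to $v^*$, a contradiction. The other pairs are alike, so $v$ takes values in $K$.

If $|xa_i|<t_i$, send $x$ to the point of leg $i$ at distance $|xa_i|$ from its end. At most one $i$ qualifies, since $t_i+t_j\le\mu_{ij}$. Send every other $x$ to $v(x)$. If $x$ goes to leg $i$ and $x'$ goes to the box, their new distance is $v_i(x')-|xa_i|\le|xx'|$. If $x'$ goes to another leg $j$, it is $\mu_{ij}-|xa_i|-|x'a_j|\le|xx'|$. The remaining cases are immediate.

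*The cuts.* The metric of $M$ is a sum over seven coordinates: three for the box and one for each leg. Each coordinate has the fixed points at its two ends, and so splits them in one of the seven possible ways. By integrating over thresholds, the cost in that coordinate is at least its length times the minimum cut for its split.

Compute the seven minimum cuts. For the split that isolates $a_i$, choose the cut whose side $U_i$ containing $a_i$ is smallest. By submodularity, $U_i$ lies on the same side as $a_i$ in each of the other six cuts. Place the points of $U_i$ at the end of leg $i$. Place each remaining point at the corner specified by the three balanced cuts. This layout meets the lower bound, so its image in $X$ is optimal.

The dichotomy follows from Theorems 2.4 and 2.1(b). If three points have a median, the segments joining them to it form an isometrically embedded tree. This tree is modular and hyperconvex, and so is a modular retract. $\square$

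When all such boxes are flat, we can treat any number of fixed points.

**Theorem 3.2** *Suppose that $X$ has no norm-one linear projection onto a subspace isometric to $\ell_1^3$. For a finite rational set $A$, the following are equivalent.*

*(i) $A$ is not hard.*

*(ii) The tight span of $A$ has dimension at most two and embeds isometrically in $X$, fixing $A$.*

*(iii) $A$ has a finite dominating set.*

**Proof** Theorem 1.1 shows that (ii) implies (iii), and Theorem 2.1(b) shows that (iii) implies (i). Assume (i), and let $Y$ be a modular retract containing $A$. We show that $Y$ is hyperconvex.

Apply the previous construction to any four points of $Y$. The image in $X$ of a corner $v$ of $K$ has distance vector at most $v$. Since $\sum u_i=\sigma$, the affine map $u$ sends this image back to $v$.

If $K$ were not flat, the images of its three edges at one corner would define a nonexpansive linear map from $\ell_1^3$ to $X$. The linear part of $u$ would be a nonexpansive left inverse. This is excluded, so $K$ is flat, say with $\sigma=\mu_{12}+\mu_{34}$.

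Consider balls about the four points, with radii satisfying $r_i+r_j\ge\mu_{ij}$. Then $\sum r_i\ge\sigma$. If some $r_i<t_i$, the point at distance $r_i$ along the segment from $a_i$ to $a_i'$ is in all four balls. Otherwise (4) gives $v\in K$ with $v\le r$. Write $v$ as a convex combination of corners. The same combination of their images is in all four balls.

To pass from $n\ge4$ balls to $n+1$, we use Lindenstrauss's averaging argument [16]. Take $n+1$ pairwise intersecting balls with centers in $Y$. Let $\theta$ be the minimum of $\max_i(|xa_i|-r_i)$, which is attained at some $x\in Y$. Suppose $\theta>0$.

Any $n-1$ of the balls have a common point within distance $\theta$ of $x$. That point misses each of the other two balls by at most $2\theta$. The average of these points, over all choices of the $n-1$ balls, misses each ball by at most $4\theta/(n+1)<\theta$, a contradiction. Common points can be retracted into $Y$, and compactness handles infinite families. So $Y$ is hyperconvex.

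The tight span therefore maps nonexpansively into $Y$, fixing $A$. Its points are minimal, so the image of $v$ has distance vector exactly $v$. Hence the map is isometric.

Suppose that the tight span has a face of dimension $k\ge3$. Positive weights exposing this face define an instance with one free point. Its optimal positions are those whose distance vectors lie in the face. The affine hull of the face is given by equations $v_a+v_b=|ab|$. So there are $k$ independent coordinates such that every other coordinate is a constant, or a constant plus or minus one of them. These $k$ distances form a probe that satisfies Lemma 2.2 with $\nu=\ell_\infty^k$. This contradicts (i). $\square$

**Remark** In dimension at most three, the hypothesis excludes only $\ell_1^3$ itself, where the grid is dominating. In a nonrectilinear plane, the tight span in (ii) must be a tree. Otherwise, differentiating the embedding of a two-dimensional face would give a linear isometry with $\ell_\infty^2\cong\ell_1^2$. Layout on a tree is solved by minimum cuts [15]. So in the plane, every rational set of fixed points is either hard or solved by minimum cuts.

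## 4 An Application: The Number of Fixed Points

Gusfield and Tardos reduced the influence of the number of fixed points on the running time in the rectilinear case. We can now say, for every block norm, how many fixed points it takes to make the problem hard.

**Theorem 4.1** *For a block norm, let $m^*$ be the least size of a rational set with no finite dominating set. Then $m^*$ is also the least size of a hard rational set. Up to linear isometry, its value is as follows.*

| Space | $m^*$ |
|---|---|
| Not a Hanner space | 3 |
| A Hanner space, but not an $\ell_1$-sum of $\ell_\infty$ spaces | 5 |
| An $\ell_1$-sum of $\ell_\infty$ spaces, but not rectilinear | 6 |
| Rectilinear | $\infty$ |

**Proof** We first show that smaller sets have finite dominating sets. Theorem 3.1 covers two points in any space. In a Hanner space, Theorem 1.2 gives a median for every triple, so Theorem 3.1 with $Y=X$ covers four points. Theorem 1.1 covers five points in $\ell_\infty^d$, since that space is hyperconvex. In an $\ell_1$-sum, the product of dominating sets is dominating. In the rectilinear case the grid is dominating.

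By Theorem 2.1(b), it remains to exhibit hard sets.

Suppose that $X$ is not a Hanner space. By Theorem 1.2, some three pairwise intersecting balls have no common point. Their centers have no median, since otherwise the balls would meet on the tree through the centers. Having no median is an open condition, so some rational triple has none. It is hard by Theorem 2.4.

In $\ell_\infty^3$, take the six points $\pm e_i$, and join one free point to all of them with unit weights. Near the origin the six distances are $1\mp x_i$, so a whole neighborhood is optimal. The coordinates are therefore forms of a probe of rank three, and Lemma 2.2 applies with $\pi$ the identity.

In $\ell_1^3\oplus_\infty\mathbb R$, let $p_1,\ldots,p_4$ be the vectors in $\{\pm1\}^3$ whose coordinates have product 1. Take the five points
$$a_i=(p_i,0)\quad(1\le i\le4),\qquad a_5=(0,6).$$
Let $b_i=(-p_i,2)$. This is the only point within distance 2 of the three points $a_j$ with $j\ne i,5$ and within distance 4 of $a_5$. So the layout $b_1,\ldots,b_4$ is shortened only by itself. By Lemma 2.3, it suffices to show that the nine points together are hard.

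Near $(0,4)$, the distances from $(x,h)$ to $b_i$, $a_1$ and $a_5$ are $3+p_i\cdot x$, $h$ and $6-h$. The sum of these six distances is constant, and they determine $(x,h)$. They give a probe of rank four with $\pi$ the identity. The unit ball has twelve vertices, so Lemma 2.2 applies.

A set that is hard in the range of a norm-one projection is hard in the whole space, since optimal costs and tautness are the same in both. A nonrectilinear $\ell_1$-sum of $\ell_\infty$ spaces has a summand of dimension at least three, and so projects onto $\ell_\infty^3$.

Finally, let $X$ be a Hanner space that is not such a sum. In its construction, take a smallest summand that is also not such a sum. This summand is the $\ell_\infty$-sum of two such sums, and they are not both $\ell_\infty$ spaces. One of them therefore has at least two summands and dimension at least three. It has a coordinate subspace $\ell_1^3$ or $\ell_\infty^2\oplus_1\mathbb R$, and these are isometric. Adding one coordinate of the other gives a norm-one projection onto $\ell_1^3\oplus_\infty\mathbb R$. All the isometries used are rational, since they take vertices to vertices. $\square$
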